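# The Worst-Case Round Complexity of Consensus Optimization with Unrestricted Curvature Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many communication rounds curvature information can save in smooth, strongly convex consensus optimization. Nodes may exchange anything, including Hessians and entire cost functions. Let $\kappa$ be the local condition number, $\chi\ge114$ a bound on the inverse spectral gap, and $\epsilon\le10^{-4}$ the target relative squared error, averaged over nodes. Under a bound on the local gradients at the optimum, the optimal number of rounds, in the worst case over networks and dimensions of all sizes, is of order
$$\sqrt\chi\,\ln\frac1\epsilon+\chi\ln\Big(1+\sqrt{\frac\kappa\chi}\,\ln\frac1\epsilon\Big).$$
In particular, when $\kappa\ln^2(1/\epsilon)\le\chi$, the bound $\Omega(\sqrt{\kappa\chi}\ln(1/\epsilon))$ known for linear span methods holds for every method. The hard networks are exponentially large and the hard costs are not quadratic. We show that a lower bound growing as $\sqrt\kappa$ needs both features.

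## I. Introduction

In consensus optimization, the nodes of a network minimize a sum of privately held costs by talking to their neighbors. The number of rounds this takes depends on the condition number $\kappa$ of the costs and the inverse spectral gap $\chi$ of the network. Accelerated first order methods need order $\sqrt{\kappa\chi}\ln(1/\epsilon)$ rounds, which is optimal among methods that form linear combinations of gradients [2], [3].

Second order methods try to escape the dependence on $\kappa$. The primal-dual quasi-Newton (PD-QN) method of Eisen, Mokhtari, and Ribeiro [1] estimates curvature in both the primal and the dual domain, and each node models the dual curvature of its whole neighborhood. Its linear rate is stated for costs with bounded Hessian eigenvalues, and its accuracy is measured by the error averaged over nodes. We ask how far a guarantee of this kind can be improved. To cover every refinement at once, we let each node know exactly all the costs within its reach.

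The usual hard instances are of no use here. They are quadratics on paths, and they are solved as soon as the Hessians have crossed the path. A large diameter is not enough either. On every network, quadratic problems can be solved to small average error in $O(\sqrt\chi\ln(\kappa/\epsilon))$ rounds, which may be far less than the diameter.

We show that general costs are much harder. Write $\ell=\ln(1/\epsilon)$. Under the assumptions of Section II, for $\chi\ge114$ and $\epsilon\le10^{-4}$, the optimal number of rounds in the worst case over networks and dimensions is
$$T^*(\kappa,\chi,\epsilon)=\Theta\Big(\sqrt\chi\,\ell+\chi\ln\big(1+\ell\sqrt{\kappa/\chi}\big)\Big).\tag{1}$$
While the first order count $\sqrt{\kappa\chi}\,\ell$ is at most $\chi$, no use of curvature saves more than a constant factor. Past that point the dependence on $\kappa$ becomes logarithmic. The lower bound comes from indefinite quadratics that sum to zero, each of which agrees with a strongly convex function on the candidate minimizers that its node cannot rule out.

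We first state the problem and the class of methods (Section II). We then construct the hard costs (Section III-A) and networks (Section III-B), and give a primal-dual method that matches the resulting bound (Section IV). Together these prove (1) and limit the linear rates that can be guaranteed (Section V). We finish with quadratic costs and the scope of the results (Section VI).

## II. Problem Formulation

Consider a connected undirected graph with node set $\mathcal V=\{1,\dots,n\}$. Node $i$ holds $f_i:\mathbb R^p\to\mathbb R$, and all nodes seek $x^*=\arg\min_x\sum_i f_i(x)$. The weight matrix $W$ is symmetric and nonnegative, satisfies $W\mathbf 1=\mathbf 1$, and has its off-diagonal entries supported on the edges.

**Assumption 1.** $W$ is positive semidefinite, and its second largest eigenvalue is at most $1-1/\chi$.

**Assumption 2.** Each $f_i$ is twice differentiable, with $\mu I\preceq\nabla^2f_i\preceq LI$ and $\mu>0$. We write $\kappa=L/\mu$.

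**Assumption 3.** We have $x^*\ne0$ and $\frac1n\sum_i\|\nabla f_i(x^*)\|^2\le\mu L\|x^*\|^2$.

Semidefiniteness can be arranged by passing to $(I+W)/2$, which doubles $\chi$. Assumption 3 fixes the size of the optimal dual variable relative to the primal one. Replacing $\mu L$ by $L^2$ there keeps the lower bounds and changes $\epsilon$ to $\epsilon/\kappa$ in the upper bounds.

Costs that satisfy Assumptions 2 and 3 form an *admissible problem*. As in [1], the outputs $x_1,\dots,x_n$ are judged by
$$\mathrm{error}=\frac1n\sum_{i=1}^n\frac{\|x_i-x^*\|^2}{\|x^*\|^2}.\tag{2}$$

### A. Methods with unrestricted exchanges

Let $\mathcal B_i$ be the set of nodes within distance $T$ of $i$. In a *$T$-round method*, $x_i$ is an arbitrary function of $i$, $W$, $\mu$, $L$, a shared random seed, and the costs $(f_j)_{j\in\mathcal B_i}$. This is Linial's LOCAL model [4]. It contains every algorithm that uses $T$ exchanges and is tuned from $W$, $\mu$, and $L$. In particular, it contains PD-QN, which uses $K+5$ exchanges per iteration when its series is truncated at order $K$.

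We define $T^*(\kappa,\chi,\epsilon)$ as the least $T$ with the following property. For all $n$, $p$, and $W$ satisfying Assumption 1, some $T$-round method has expected error at most $\epsilon$ on every admissible problem.

### B. Related Work

**Table I. Bounds on communication rounds, with $\ell=\ln(1/\epsilon)$**

| Result | Messages | Costs | Rounds |
|---|---|---|---|
| [2], [3] | Vectors in a linear span | General | $\Theta(\sqrt{\kappa\chi}\,\ell)$ |
| [11] | Vectors, compressed Hessians | Lipschitz Hessians | $O(\chi\ell)$ near the optimum |
| **Proposition 1** | Vectors, Hessians | Quadratic | $O(\sqrt\chi\ln(\kappa/\epsilon))$ |
| **Theorem 3** | **Unrestricted** | **General** | **Tight bound (1)** |

Earlier work falls into three groups. The first proves lower bounds for restricted algorithms. The closest result is that of Scaman et al. [2], for spans of gradients and conjugate gradients. Arjevani and Shamir [5] also allow products with local Hessians and their inverses, but not the exchange of Hessians. Recent bounds for nonuniformly conditioned costs [6], [7] use expanders, and [7] points out that its span model excludes the messages allowed in the LOCAL model. Subdivided expanders, one ingredient of our networks, appear in [6].

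The second group has no span assumption. It limits the number of bits sent [5, Section 4], [8], or studies locality when each node needs only its own part of the solution [9].

The third group gives faster methods. Sharing Hessians makes the dependence on $\kappa$ logarithmic for quadratics [10]. Other gains rely on Lipschitz Hessians or similar costs [11]–[13]. To our knowledge, neither the lower bound nor the upper bound in (1) was known.

Our proofs use several existing ideas. The lower bound combines convex interpolation [14] with a sign-flipping argument in the style of Assouad's lemma. Thresholded Gaussian projections of a graph embedding are familiar from [15], and integration by parts for Gaussian maxima is standard. Our dual update is a gradient correction of the kind used in DANE and its network version [16], [17].

**Notation remark.** Bold letters denote stacked vectors $\mathbf x=[x_1;\dots;x_n]$. Their norms and gradients refer to the inner product $\langle\mathbf x,\mathbf y\rangle=\frac1n\sum_ix_i^Ty_i$. We set $Z=W\otimes I_p$, $J=\frac1n\mathbf 1\mathbf 1^T\otimes I_p$, $\mathbf x^\perp=(I-J)\mathbf x$, and $\mathbf x^*=[x^*;\dots;x^*]$. Constants in $O$, $\Omega$, and $\Theta$ are absolute.

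## III. Indistinguishable Problems

We attach a hidden sign $\omega_i$ to every node. The cost $f_j$ will depend only on the signs outside $\mathcal B_j$, so no node can learn its own sign in $T$ rounds. The difficulty is to make the minimizer sensitive to every sign while all costs remain smooth and strongly convex.

### A. Local cost functions

Define $h(\lambda)=(\lambda-\mu)(L-\lambda)$. The first lemma tells us when a possibly indefinite quadratic has the gradients of a valid cost on a finite set.

**Lemma 1.** *Let $\mu<L$, let $\Lambda$ be symmetric, and let $\mathcal X\subset\mathbb R^p$ be finite. Suppose $(x-x')^Th(\Lambda)(x-x')\ge0$ for all $x,x'\in\mathcal X$. Then some $L$-smooth, $\mu$-strongly convex function $f$ has $\nabla f(x)=\Lambda x$ on $\mathcal X$.*

*Proof.* By [14, Theorem 4], finitely many triples $(x,g,v)$ of points, gradients, and values are interpolated by such a function if and only if every ordered pair satisfies
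$$v-v'-g'^Tu\ge\frac{\|g-g'\|^2+\mu L\|u\|^2-2\mu(g-g')^Tu}{2(L-\mu)},\qquad u=x-x'.$$
Take $g=\Lambda x$ and $v=\frac12x^T\Lambda x$. The left side is $\frac12u^T\Lambda u$, and the condition becomes $u^Th(\Lambda)u\ge0$. ∎

The network enters through one geometric condition. Suppose there are Euclidean vectors $\phi_i,\psi_i$ and a number $\rho\in(0,1]$ with
$$\|\phi_i\|=1,\qquad\|\psi_j\|\le1,\qquad\sum_j\psi_j=0,\qquad\phi_i^T\psi_j\ge\rho\ \text{ for all } i\in\mathcal B_j.\tag{3}$$
Let $N\ge2$ bound the number of distinct vectors $\phi_i$, and put
$$\sigma=\exp\Big(-\frac4\rho\sqrt{\frac{2\ln N}\kappa}\Big).\tag{4}$$

**Lemma 2.** *There is an absolute constant $C_0$ with the following property. If (3) holds, $\sqrt\kappa\ge4/\rho$, and $p\ge C_0\kappa n/\sigma^2$, then there are sets $S_1,\dots,S_p\subseteq\mathcal V$ and real numbers $\lambda_{jk}$ such that:*

- *(a) $\sum_j\lambda_{jk}=0$ for every $k$;*
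- *(b) $\sum_{k:\,|S_k\cap U|\text{ odd}}h(\lambda_{jk})\ge0$ for every $j$ and every $U\subseteq\mathcal B_j$;*
- *(c) $\frac1p\sum_k\lambda_{jk}^2<\mu L$ for every $j$;*
- *(d) every node lies in at least $3\sigma p/8$ of the sets.*

*Proof.* See Appendix A. ∎

The sets define a binary code whose words will be the minimizers. The numbers $\lambda_{jk}$ define the quadratics.

**Theorem 1.** *Under the hypotheses of Lemma 2, every $T$-round method has expected error at least $\sigma/3$ on some admissible problem with infinitely differentiable costs.*

*Proof.* For $\omega\in\{\pm1\}^{\mathcal V}$, define the unit vector $x(\omega)\in\mathbb R^p$ by
$$[x(\omega)]_k=p^{-1/2}\prod_{i\in S_k}\omega_i,$$
and let $\Lambda_j=\mathrm{diag}(\lambda_{j1},\dots,\lambda_{jp})$. If $\omega$ and $\omega'$ differ exactly on $U\subseteq\mathcal B_j$, then by (b) the difference $u=x(\omega)-x(\omega')$ satisfies
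$$u^Th(\Lambda_j)u=\frac4p\sum_{k:\,|S_k\cap U|\text{ odd}}h(\lambda_{jk})\ge0.$$

Fix $j$ and fix the signs outside $\mathcal B_j$. Apply Lemma 1 to the points $x(\omega)$ consistent with those signs, and choose one interpolating function. Doing this for every choice defines costs $f_j^\omega$ that depend only on the signs outside $\mathcal B_j$ and satisfy
$$\nabla f_j^\omega(x(\omega))=\Lambda_jx(\omega).$$
By (a), these gradients sum to zero, so $x(\omega)$ minimizes $\sum_jf_j^\omega$. By (c), Assumption 3 holds strictly. Let $\omega^i$ be $\omega$ with sign $i$ flipped. By (d),
$$\|x(\omega)-x(\omega^i)\|^2\ge3\sigma/2.$$

Now convolve all costs with one smooth probability density supported in the ball of radius $\varrho$ about the origin. The new costs are infinitely differentiable, satisfy Assumption 2, and depend on the same signs as before. Gradients move by at most $L\varrho$, so the new minimizers $x^*_\omega$ are within $\kappa\varrho$ of $x(\omega)$. There are finitely many problems. Hence, for small $\varrho$, all are admissible, and for all $\omega$, $i$, and $z\in\mathbb R^p$,
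$$\frac12\left(\frac{\|z-x^*_\omega\|^2}{\|x^*_\omega\|^2}+\frac{\|z-x^*_{\omega^i}\|^2}{\|x^*_{\omega^i}\|^2}\right)\ge\frac{\|x^*_\omega-x^*_{\omega^i}\|^2}{4(1+\kappa\varrho)^2}\ge\frac\sigma3.\tag{5}$$

If $j\in\mathcal B_i$, then $i\in\mathcal B_j$, so $f_j^\omega=f_j^{\omega^i}$. For each value of the seed, node $i$ therefore gives the same output on problems $\omega$ and $\omega^i$. Apply (5) to that output and average over $i$, $\omega$, and the seed. The mean error is at least $\sigma/3$, so some $\omega$ has expected error at least $\sigma/3$. ∎

### B. Networks

We need (3) to hold at distances much larger than $\sqrt\chi$. Cartesian products of subdivided expanders achieve this.

**Lemma 3.** *For all integers $r,d\ge1$ and odd $m\ge1$, there is a network satisfying Assumption 1 with $\chi=114dm^2$ on which the following hold for $T=rdm$.*

- *(i) If $\sqrt\kappa\ge4^{r+3}$ and $p$ is large enough, every $T$-round method has expected error at least $\frac13\exp(-128\cdot8^r\sqrt{d/\kappa})$ on some admissible problem.*
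- *(ii) If $d=p=1$, then for every $\kappa\ge1$, every $T$-round method has expected error greater than $4^{-(r+5)}$ on some admissible problem.*

*Proof.* See Appendix B. ∎

The diagonal weights of these networks lie in $[1/2,2/3]$, so they also meet the weight condition of [1].

## IV. A Matching Primal-Dual Method

The method first averages the costs themselves and afterwards exchanges only vectors. Fix $\delta\in(0,1]$ and $\theta\in(0,1/49]$. In the first $s=\lceil\chi\ln(1/\delta)\rceil$ rounds, node $i$ forms
$$\hat f_i=\sum_j[W^s]_{ij}f_j.$$
The weights are nonnegative and sum to one, so $\hat f_i$ satisfies Assumption 2. Moreover, $\|Z^s-J\|\le\delta$.

Let $F(\mathbf x)=\frac1n\sum_if_i(x_i)$ and $\hat F(\mathbf x)=\frac1n\sum_i\hat f_i(x_i)$. At points where all $x_i$ agree, $\hat F=F$ and $\nabla\hat F=Z^s\nabla F$. The iterations start from $\mathbf x_0=\mathbf y_0=0$.

### A. Primal update

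Set $\beta=24\delta L/\theta$ and $\alpha=\chi\beta$. We use the augmented Lagrangian of [1] for the averaged costs,
$$\mathcal L(\mathbf x,\mathbf y)=\hat F(\mathbf x)+\langle\mathbf y,\mathbf x\rangle+\frac\alpha2\langle\mathbf x,(I-Z)\mathbf x\rangle.$$
To obtain $\mathbf x_{t+1}$, run $K=\lceil10\sqrt{\chi\kappa\delta}/\theta\rceil$ steps of FISTA on $\mathcal L(\cdot,\mathbf y_t)$, starting at $\mathbf x_t$. The penalty is the smooth part, and its gradient is $\alpha$-Lipschitz. The other terms are handled by local proximal steps, so each step costs one round. If $\mathbf u_t$ minimizes $\mathcal L(\cdot,\mathbf y_t)$, then [18, Theorem 4.4] gives
$$\mathcal L(\mathbf x_{t+1},\mathbf y_t)-\mathcal L(\mathbf u_t,\mathbf y_t)\le\frac{2\alpha\|\mathbf x_t-\mathbf u_t\|^2}{(K+1)^2}.\tag{6}$$

### B. Dual update

For $\nu\in(0,1)$, Chebyshev acceleration (see, e.g., [2]) gives a polynomial $Q$ in $Z$ with
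$$QJ=J,\qquad\|Q-J\|\le\nu,\qquad\deg Q\le\lceil\sqrt\chi\ln(2/\nu)\rceil.\tag{7}$$
We take $\nu=\delta\theta$ and set
$$\mathbf y_{t+1}=Q\mathbf y_t-(I-Q)\nabla\hat F(Q\mathbf x_{t+1}).\tag{8}$$
This takes two multiplications by $Q$. One full iteration therefore costs
$$O\Big(\sqrt\chi\Big[\frac{\sqrt{\kappa\delta}}\theta+\ln\frac1{\delta\theta}\Big]\Big)\ \text{rounds}.\tag{9}$$

**Remark 1.** Chebyshev weights may be negative. This is harmless for vectors but can destroy the convexity of functions, which is why the costs are averaged with $W^s$. With $\delta=1$ and $\theta=1/49$, no functions are sent, and Theorem 2 below gives $O(\sqrt{\kappa\chi}\,\ell)$ rounds.

## V. Complexity Analysis

We first establish the rate of the method, and then compare it with the bounds of Section III.

**Theorem 2.** *Under Assumptions 1–3, the iterate $\mathbf x_t$ of Section IV has error at most $2\theta^{t/2}$.*

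*Proof.* See Appendix C. ∎

**Theorem 3.** *Let $\kappa\ge1$, $\chi\ge114$, and $0<\epsilon\le10^{-4}$. With $\ell=\ln(1/\epsilon)$ and $\xi=\ell\sqrt{\kappa/\chi}$,*
$$T^*(\kappa,\chi,\epsilon)=\Theta\big(\sqrt\chi\,\ell+\chi\ln(1+\xi)\big).$$
*In particular, $T^*=\Theta(\sqrt{\kappa\chi}\,\ell)$ whenever $\kappa\ell^2\le\chi$.*

*Proof.* See Appendix D. ∎

For guarantees stated as a linear rate, as in [1], the obstruction already appears on the hypercube.

**Corollary 1.** *Let $\chi$ be a positive multiple of $4$ and let $\kappa\ge64$. Consider the hypercube $\{\pm1\}^\chi$ with $w_{ii}=1/2$ and edge weights $1/(2\chi)$, whose spectral gap is $1/\chi$. Suppose an algorithm has expected error at most $Ce^{-qT}$ after $T$ rounds, for all $T$ and all admissible problems in all dimensions. Then*
$$q\le\frac{40}{\sqrt{\kappa\chi}}+\frac{4\ln(3C)}\chi.\tag{10}$$

*Proof.* Take $\phi_i=\psi_i=i/\sqrt\chi$ and $T=\chi/4$. Then (3) holds with $\rho=1/2$ and $N=2^\chi$. Theorem 1 gives $Ce^{-q\chi/4}\ge\frac13e^{-10\sqrt{\chi/\kappa}}$. Taking logarithms yields (10). ∎

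Thus a variant of PD-QN can have a guaranteed rate per round much larger than $1/\sqrt{\kappa\chi}$ only if its prefactor $C$ is exponential in $\sqrt{\chi/\kappa}$.

## VI. Quadratic Costs and Discussion

Theorem 3 cannot be proved with quadratic costs. A logarithmic dependence on $\kappa$ for quadratics is known [10]. We need a version that scales as $\sqrt\chi$ and is independent of $n$ and $p$.

**Proposition 1.** *Suppose Assumptions 1–3 hold and $f_i(x)=\frac12x^TA_ix+b_i^Tx$ with $A_i$ symmetric. Then any error $\epsilon\in(0,1/2]$ is reached in $O(\sqrt\chi\ln(\kappa/\epsilon))$ rounds.*

*Proof.* Average the pairs $(A_i,b_i)$ using the polynomial in (7) with $\nu=\epsilon/(4\kappa)$. Call the results $(\tilde A_i,\tilde b_i)$. The matrices $\tilde A_i$ may be indefinite, so we regularize. With $\tau=\mu\sqrt\nu$ and $G_i=(\tilde A_i^2+\tau^2I)^{-1}$, node $i$ outputs $x_i=-G_i\tilde A_i\tilde b_i$.

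Let $\bar A$ be the mean of the $A_i$. Put $v=\bar A^{-1}x^*$, $e_i=\tilde A_ix^*+\tilde b_i$, and $e_i'=(\tilde A_i-\bar A)v$. Then
$$x_i-x^*=-G_i\tilde A_ie_i-\tau^2G_i\tilde A_iv+\tau^2G_ie_i'.$$
The stacked residuals are $\mathbf e=(Q-J)\nabla F(\mathbf x^*)$ and $\mathbf e'=(Q-J)[A_1v;\dots;A_nv]$. Their norms are at most $\nu\sqrt{\mu L}\|x^*\|$ and $\nu\kappa\|x^*\|$. Since $\|G_i\tilde A_i\|\le1/(2\tau)$ and $\|\tau^2G_i\|\le1$,
$$\sqrt{\mathrm{error}}\le\tfrac12\sqrt{\nu\kappa}+\tfrac12\sqrt\nu+\nu\kappa\le2\sqrt{\nu\kappa}=\sqrt\epsilon.\qquad∎$$

For example, on the hypercube with $\kappa=\chi$, quadratics reach a small constant error in $O(\sqrt\chi\ln\chi)$ rounds, while general costs need more than $\chi/4$. Three further points describe the scope of the results.

*Network size.* With $\nu=1/(2n)$, the polynomial in (7) evaluated at $W$ has only positive entries. The diameter is therefore at most $\lceil\sqrt\chi\ln(4n)\rceil$, and that many rounds solve any problem exactly. Any lower bound of order $\sqrt{\kappa\chi}\,\ell$ in this model thus needs $\ln n=\Omega(\sqrt\kappa\,\ell)$. Our networks are larger than this minimum, and we do not determine the optimal dependence on $n$ or $p$. The gains reported in [1] on twenty nodes are consistent with our results.

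*Higher smoothness.* The mollified costs in Theorem 1 have Lipschitz Hessians. Replacing $f_i(x)$ by $R^2f_i(x/R)$ preserves admissibility and the bound (5), and divides the Hessian's Lipschitz constant by $R$. Bounding that constant does not help unless $\|x^*\|$ is also bounded.

*Message size.* The matching method sends whole functions and uses exact proximal steps. It establishes the optimal number of rounds and makes no claim about bits or local computation.

## VII. Conclusion

We found the worst-case number of rounds, up to absolute constants, for consensus optimization with unrestricted messages and node-averaged error, under the conditions of Theorem 3. When the first order count $\sqrt{\kappa\chi}\ln(1/\epsilon)$ is at most $\chi$, exact knowledge of all reachable costs does not improve its order. Beyond that threshold, averaging the costs is optimal and the dependence on $\kappa$ is logarithmic. Better guarantees for decentralized quasi-Newton methods must use further structure, such as bounded size or dimension, or nearly quadratic costs.

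## Appendix A: Proof of Lemma 2

Set $\eta=4/(\rho\sqrt\kappa)\le1$ and $\gamma=\sqrt{\mu L}/2$. Let $a$ be a standard Gaussian vector. For nodes $j$ and nonempty sets $U\subseteq\mathcal V$, define
$$\zeta_j=a^T\psi_j,\qquad M_U(a)=\max_{i\in U}e^{\eta a^T\phi_i},\qquad\Gamma=\mathbb E M_{\mathcal V}.$$
Every such $U$ has $\mathbb EM_U\ge e^{\eta^2/2}\ge1$. For $b\ge1$, we have $\Gamma\le(\mathbb EM_{\mathcal V}^b)^{1/b}\le(Ne^{b^2\eta^2/2})^{1/b}$. Choosing $b=\sqrt{2\ln N}/\eta\ge1$ gives
$$1\le\Gamma\le1/\sigma.\tag{11}$$

*Gaussian moments.* The function $M_U$ is locally Lipschitz. Almost everywhere, $\nabla M_U=\eta M_U\phi_{i(a)}$, where $i(a)\in U$ attains the maximum. Both $M_U$ and its gradient grow at most exponentially, so Gaussian integration by parts applies. For $U\subseteq\mathcal B_j$, condition (3) gives
$$\mathbb E[\zeta_jM_U]=\eta\,\mathbb E[M_U\,\phi_{i(a)}^T\psi_j]\ge\eta\rho\,\mathbb EM_U.\tag{12}$$
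For any nonempty $U$, using $|\zeta_j|\le(1+\zeta_j^2)/2$,
$$\mathbb E[\zeta_j^2M_U]=\|\psi_j\|^2\,\mathbb EM_U+\eta\,\mathbb E[\zeta_jM_U\,\phi_{i(a)}^T\psi_j]\le\tfrac32\mathbb EM_U+\tfrac12\mathbb E[\zeta_j^2M_U].$$
Hence
$$\mathbb E[\zeta_j^2M_U]\le3\,\mathbb EM_U.\tag{13}$$
Since $h(\lambda)=(L+\mu)\lambda-\lambda^2-\mu L$ and $L\gamma\eta\rho=2\mu L$, for nonempty $U\subseteq\mathcal B_j$ we obtain
$$\mathbb E[M_U\,h(\gamma\zeta_j)]\ge\big(2-\tfrac34-1\big)\mu L\,\mathbb EM_U\ge\frac{\mu L}4.\tag{14}$$

*A random set.* Draw $(a,\tau)$ with density $\Gamma^{-1}\mathbb 1\{0\le\tau\le M_{\mathcal V}(a)\}$ with respect to the product of Gaussian and Lebesgue measure. Given $(a,\tau)$, let $S$ be a uniformly random subset of $\{i:e^{\eta a^T\phi_i}\ge\tau\}$. Write $\tilde{\mathbb E}$ for expectation under this law.

The threshold set meets $U$ exactly when $\tau\le M_U(a)$, and in that case $|S\cap U|$ is odd with probability $1/2$. Integrating over $\tau$ gives, for any polynomial $g$,
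$$\tilde{\mathbb E}\big[\mathbb 1\{|S\cap U|\text{ odd}\}\,g(a)\big]=\frac{\mathbb E[M_Ug]}{2\Gamma},\qquad\tilde{\mathbb E}[g(a)]=\frac{\mathbb E[M_{\mathcal V}g]}\Gamma.$$
By (13) and (14), for all $i$, $j$, and nonempty $U\subseteq\mathcal B_j$,
$$\tilde{\mathbb E}\Big[\mathbb 1\{|S\cap U|\text{ odd}\}\frac{h(\gamma\zeta_j)}{\mu L}\Big]\ge\frac1{8\Gamma},\qquad\tilde{\mathbb E}[\zeta_j^2]\le3,\qquad\tilde{\mathbb E}[\mathbb 1\{i\in S\}]\ge\frac1{2\Gamma}.\tag{15}$$

*Sampling.* For real $u$, shifting the Gaussian gives
$$\tilde{\mathbb E}\,e^{u\zeta_j}=\Gamma^{-1}e^{u^2\|\psi_j\|^2/2}\,\mathbb EM_{\mathcal V}(a+u\psi_j)\le e^{u^2/2+|u|}.$$
So $\zeta_j$ is sub-Gaussian with an absolute constant. Each variable in (15) therefore has sub-exponential norm $O(\sqrt\kappa)$, and there are at most $n2^n+2n$ of them.

Draw $p$ independent copies $(a_k,S_k)$. By Bernstein's inequality [19, Theorem 2.8.1], each empirical mean differs from its expectation by more than $1/(8\Gamma)$ with probability at most $2\exp(-cp/(\kappa\Gamma^2))$, where $c>0$ is absolute. By (11) and a union bound, if $C_0$ is large enough, some sample has no such deviation.

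Fix this sample and set $\lambda_{jk}=\gamma a_k^T\psi_j$. Property (a) follows from $\sum_j\psi_j=0$. The three kinds of empirical means in (15) are, respectively, nonnegative, less than $4$, and at least $3/(8\Gamma)\ge3\sigma/8$. These give (b), (c), and (d). ∎

## Appendix B: Proof of Lemma 3

Repeated 2-lifts of $K_{3,3}$ give, for every $k\ge0$, a 3-regular graph on $6\cdot2^k$ vertices whose second adjacency eigenvalue is at most $2\sqrt2$ [20]. Let $H$ be such a graph with $N_0=6\cdot4^{r+1}$ vertices. Its Laplacian gap is at least $3-2\sqrt2>1/6$.

Replace every edge of $H$ by a path of length $m$, and call the result $H_m$. Since $m$ is odd, each vertex $u$ has a unique nearest original vertex $o(u)$, at distance at most $(m-1)/2$. All cells $o^{-1}(v)$ have the same size, which is at most $3m/2$. The triangle inequality gives
$$\mathrm{dist}_H(o(u),o(u'))\le1+\mathrm{dist}_{H_m}(u,u')/m.\tag{16}$$

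*Spectral gap.* For a real function $z$ on $H_m$, let $\mathcal E$ be the sum of its squared differences along edges, and let $\bar z$ be its mean over the original vertices. Cauchy–Schwarz along paths, together with the gap of $H$, gives
$$\sum_u(z_u-z_{o(u)})^2\le\frac{m^2}4\mathcal E,\qquad\sum_{v\in H}(z_v-\bar z)^2\le6m\,\mathcal E.$$
It follows that
$$\sum_u(z_u-\bar z)^2\le2\cdot\frac{m^2}4\mathcal E+2\cdot\frac{3m}2\cdot6m\,\mathcal E\le19m^2\mathcal E.$$
So the Laplacian gap of $H_m$ is at least $1/(19m^2)$.

Our network is the Cartesian product of $d$ copies of $H_m$. Its Laplacian $\Delta$ has the same gap as that of $H_m$, and its degrees lie in $[2d,3d]$. Thus $W=I-\Delta/(6d)$ satisfies Assumption 1 with $\chi=114dm^2$.

*Part (i).* For $v\in H$, define $b_v\in\mathbb R^{N_0}$ by $b_v(w)=4^{-\mathrm{dist}_H(v,w)}$. At most $3\cdot2^{k-1}$ vertices lie at distance $k\ge1$ from $v$. Hence $\|b_v\|_1\le5/2$ and $\|b_v\|^2\le17/14$.

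Let $\bar b$ be the mean of the $b_v$. Since $b_v(w)=b_w(v)$, its entries lie in $[0,5/(2N_0)]$. Also, $\|b_v-\bar b\|^2\le\|b_v\|^2+\|\bar b\|^2<4$. With $e_v$ denoting the coordinate vectors, define for each node $i=(i_1,\dots,i_d)$
$$\phi_i=\frac1{\sqrt d}\big[e_{o(i_1)};\dots;e_{o(i_d)}\big],\qquad\psi_i=\frac1{2\sqrt d}\big[b_{o(i_1)}-\bar b;\dots;b_{o(i_d)}-\bar b\big].$$
The norm conditions in (3) hold, and $\sum_j\psi_j=0$ because the cells have equal size.

If $i$ and $j$ are within distance $rdm$, then by (16) the mean over $k$ of $\mathrm{dist}_H(o(i_k),o(j_k))$ is at most $r+1$. Jensen's inequality gives
$$\phi_i^T\psi_j\ge\frac12\Big(4^{-(r+1)}-\frac5{2N_0}\Big)=\frac7{24}\,4^{-(r+1)}\ge4^{-(r+2)}.$$
Apply Theorem 1 with $\rho=4^{-(r+2)}$ and $N=N_0^d$. Since $2\ln N_0\le4^{r+1}$,
$$\ln(1/\sigma)\le4^{r+3}\,2^{r+1}\sqrt{d/\kappa}=128\cdot8^r\sqrt{d/\kappa}.$$

*Part (ii).* Fix $v\in H$ and consider the two problems
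$$f_j^\pm(x)=\frac\mu2\Big(x-1\mp\frac{\sqrt{N_0}}2\,\mathbb 1\{o(j)=v\}\Big)^2.$$
Their minimizers $1\pm1/(2\sqrt{N_0})$ lie in $[1/2,3/2]$. The mean squared gradient at the minimizer is at most $\mu^2/4$, so both problems are admissible.

By (16), node $i$ can distinguish them only if $\mathrm{dist}_H(o(i),v)\le r+1$. This holds for at most $3\cdot2^{r+1}\le N_0/2$ cells. Every other node has squared error at least $1/(4N_0)$ on average over the two problems. One problem therefore has expected error at least
$$\frac12\cdot\frac49\cdot\frac1{4N_0}=\frac1{432\cdot4^r}>4^{-(r+5)}.\qquad∎$$

## Appendix C: Proof of Theorem 2

Let $\mathbf y^*=-\nabla\hat F(\mathbf x^*)=-Z^s\nabla F(\mathbf x^*)$. We have $J\mathbf y^*=0$, and (8) preserves $J\mathbf y_t=0$. Define
$$X_t=\mu\|\mathbf x_t-\mathbf x^*\|^2,\qquad Y_t=\frac{\|\mathbf y_t-\mathbf y^*\|^2}\beta,\qquad E_t=X_t+\frac{Y_t}\theta,$$
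$$D(\mathbf x)=\hat F(\mathbf x)-\hat F(\mathbf x^*)+\langle\mathbf y^*,\mathbf x-\mathbf x^*\rangle,\qquad\Psi(\mathbf x)=D(\mathbf x)+\frac\beta4\|\mathbf x^\perp\|^2.$$
Strong convexity gives $D(\mathbf x)\ge\frac\mu2\|\mathbf x-\mathbf x^*\|^2$.

*Primal update.* By Assumption 1 and Young's inequality,
$$\mathcal L(\mathbf x,\mathbf y_t)-\mathcal L(\mathbf x^*,\mathbf y_t)\ge D(\mathbf x)+\langle\mathbf y_t-\mathbf y^*,\mathbf x^\perp\rangle+\frac\beta2\|\mathbf x^\perp\|^2\ge\Psi(\mathbf x)-Y_t.\tag{17}$$
At $\mathbf x=\mathbf u_t$ the left side is nonpositive, so $\mu\|\mathbf u_t-\mathbf x^*\|^2\le2Y_t$. Hence $\mu\|\mathbf x_t-\mathbf u_t\|^2\le2(X_t+2Y_t)$. Our choice of $K$ ensures $4\alpha/(\mu K^2)\le\theta$. Combining (6) and (17) gives
$$\Psi(\mathbf x_{t+1})\le Y_t+\theta(X_t+2Y_t)\le2\theta E_t,\qquad X_{t+1}\le4\theta E_t.\tag{18}$$

*Dual update.* Write $\mathbf x=\mathbf x_{t+1}$. From (8),
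$$\mathbf y_{t+1}-\mathbf y^*=Q(\mathbf y_t-\mathbf y^*)-(I-Q)\big[\nabla\hat F(Q\mathbf x)-\nabla\hat F(J\mathbf x)\big]-(I-Q)Z^s\big[\nabla F(J\mathbf x)-\nabla F(\mathbf x^*)\big].$$
By (7), the first two terms have norms at most $\theta\|\mathbf y_t-\mathbf y^*\|$ and $2\delta L\|\mathbf x^\perp\|$. In the third term, $(I-Q)Z^s=(I-Q)(Z^s-J)$ has norm at most $2\delta$.

The function $F$ is convex and $L$-smooth, and $J\nabla F(\mathbf x^*)=0$. Therefore
$$\|\nabla F(J\mathbf x)-\nabla F(\mathbf x^*)\|^2\le2L\,[F(J\mathbf x)-F(\mathbf x^*)]=2L\,D(J\mathbf x).$$
The function $D$ is nonnegative and $L$-smooth, so $\|\nabla D\|^2\le2LD$. Its quadratic upper bound at $\mathbf x$ then gives $D(J\mathbf x)\le\big(\sqrt{D(\mathbf x)}+\sqrt{L/2}\,\|\mathbf x^\perp\|\big)^2$. Altogether,
$$\|\mathbf y_{t+1}-\mathbf y^*\|\le\theta\|\mathbf y_t-\mathbf y^*\|+4\delta L\|\mathbf x^\perp\|+2\delta\sqrt{2LD(\mathbf x)}.$$
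Squaring and substituting $\beta=24\delta L/\theta$ yields
$$Y_{t+1}\le3\theta^2Y_t+\frac{\theta^2\beta}{12}\|\mathbf x^\perp\|^2+\delta\theta D(\mathbf x)\le3\theta^2Y_t+\theta\Psi(\mathbf x_{t+1}).\tag{19}$$

*Contraction.* By (18), (19), and $\theta\le1/49$,
$$E_{t+1}\le(6\theta+3\theta^2)E_t\le7\theta E_t\le\sqrt\theta\,E_t.$$
Assumption 3 gives $\|\mathbf y^*\|^2\le\delta^2\mu L\|x^*\|^2$, so $E_0\le2\mu\|x^*\|^2$. The error equals $X_t/(\mu\|x^*\|^2)$, which is at most $2\theta^{t/2}$. ∎

## Appendix D: Proof of Theorem 3

*Upper bound.* Suppose first that $\xi\le\kappa^{1/4}$. Take $\delta=(1+\xi)^{-2}$ and $\theta=1/49$, so that $s\le1+2\chi\ln(1+\xi)$. Since $(1+\xi)^2\le4\sqrt\kappa$, the cost (9) is $O(\sqrt{\kappa\chi}/(1+\xi))$. By Theorem 2, $O(\ell)$ iterations suffice. They take $O(\chi\xi/(1+\xi))=O(\chi\ln(1+\xi))$ rounds.

Suppose next that $\xi>\kappa^{1/4}$. Take $\delta=\kappa^{-3}$ and $\theta=1/(49\kappa)$. Each iteration costs $O(\sqrt\chi\ln(49\kappa))$ rounds, and $O(1+\ell/\ln(49\kappa))$ iterations suffice. Including $s$, the total is $O(\chi\ln(49\kappa)+\sqrt\chi\,\ell)$. In this case $\ln(49\kappa)=O(\ln(1+\xi))$, which gives the claim.

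*Lower bound.* Put $\bar\chi=\chi/114\ge1$. The networks of Lemma 3 satisfy Assumption 1 for the given $\chi$ whenever $dm^2\le\bar\chi$. For $z\ge1$, let $\mathrm{odd}(z)\ge z/3$ be the largest odd integer not exceeding $z$.

Apply Lemma 3(ii) with $r=\lfloor\log_4(1/\epsilon)\rfloor-5\ge1$ and $m=\mathrm{odd}(\sqrt{\bar\chi})$. It gives
$$T^*>rm=\Omega(\sqrt\chi\,\ell).\tag{20}$$
Since $\chi\ln(1+\xi)\le\sqrt{\kappa\chi}\,\ell$, this settles the case $\kappa<2^{24}$.

Assume now that $\kappa\ge2^{24}$, and let $\xi'=\min\{\xi,\sqrt\kappa\}$. From $1+\xi\le(1+\xi')(1+\ell/\sqrt\chi)$ we get
$$\chi\ln(1+\xi)\le\chi\ln(1+\xi')+\sqrt\chi\,\ell.$$
By (20), it remains to prove $T^*=\Omega(\chi\ln(1+\xi'))$. Lemma 3(i) gives error at least $\sqrt\epsilon/3>\epsilon$, and hence $T^*>rdm$, provided that
$$dm^2\le\bar\chi,\qquad4^{r+3}\le\sqrt\kappa,\qquad256\cdot8^r\sqrt d\le\ell\sqrt\kappa.\tag{21}$$

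If $\xi'\le2^{12}$, take
$$r=1,\qquad d=\big\lfloor\min\{\bar\chi,\ \kappa\ell^2/2^{22}\}\big\rfloor\ge1,\qquad m=\mathrm{odd}\big(\sqrt{\bar\chi/d}\big).$$
Then (21) holds, and $rdm\ge\frac13\sqrt{d\bar\chi}=\Omega(\chi\min\{1,\xi\})$. This suffices because $\ln(1+\xi')\le\min\{9,\xi\}$.

If $\xi'>2^{12}$, take
$$r=\lfloor\log_8(\xi'/256)\rfloor\ge1,\qquad d=\lfloor\bar\chi\rfloor,\qquad m=1.$$
Then $4^{r+3}\le64\cdot8^r\le\xi'\le\sqrt\kappa$ and $256\cdot8^r\sqrt d\le\xi\sqrt\chi=\ell\sqrt\kappa$. So (21) holds, and $rdm=\Omega(\chi\ln(1+\xi'))$. ∎
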